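# Recovery Thresholds of the Smoothing Neural Network for Nearly Square Gaussian Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— The smoothing neural network (SNN) of Bian and Chen seeks a sparse solution of $Ax=b$ by descending a smoothed $l_p$ function, $0<p<1$. We ask when it finds the true signal, and how the answer depends on $p$. Let $A$ be a $K\times N$ Gaussian matrix with $N-K\ge\log N$ and $\varepsilon=1-K/N$ small. The signal has independent entries, which vanish with probability $\zeta\le1/2$ and otherwise have a sub-Gaussian, $\beta$-Hölder density. The SNN starts from the least-norm solution, and its smoothing parameter starts at order $\sqrt\varepsilon$ and decays at most exponentially. We prove that recovery is exact and stable with high probability once $\zeta\ge C\varepsilon^{(1+\min\{1-p,\beta,1/2\})/2}$, with an extra logarithm if $1-p=\min\{\beta,1/2\}$. In contrast, $l_1$ minimization needs order $\varepsilon^{1/2}$. For $p<1/2$, no decoder is stable over this class of signals at a smaller order of $\zeta$. For Lipschitz, symmetric and unimodal densities, we show that the order $\varepsilon^{1-p/2}$ is necessary for the SNN if $p>1/2$, and that the SNN recovers signals that global $l_p$ minimization misses if $p<1/2$.**

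***Index Terms*— Blind source separation, non-Lipschitz optimization, phase transition, smoothing neural network, sparse recovery.**

## I. Introduction

A signal $s\in\mathbb R^N$ with some zero entries can often be recovered from $K<N$ measurements $b=As$ through the problem

$$\min\ \|x\|_p^p\qquad\text{s.t.}\quad x\in\mathcal X=\{x:Ax=b\}\tag{1}$$

where $0<p<1$. Bian and Chen [1] introduced a smoothing neural network (SNN) for a class of non-Lipschitz problems containing (1). In their experiment on blind source separation, it takes the form

$$\dot x=-x+P_{\mathcal X}\big[x-\nabla\Theta_{\mu(t)}(x)\big],\qquad x(0)=A^T(AA^T)^{-1}b\tag{2}$$

where $\Theta_\mu$ is a smoothing function of $\|\cdot\|_p^p$ and $\mu(t)\downarrow0$.

The theory in [1] concerns stationarity of accumulation points. Since every basic solution of $Ax=b$ is a local minimizer of (1), stationarity does not tell us whether the network finds $s$. Yet [1, Table II], where only a few measurements are missing, shows a pattern. The network does better with $p<1$ than with $p=1$, and the authors single out the range $p\le0.5$. Experiments of Xu, Guo, Wang, and Zhang [2] also suggest that lowering $p$ helps until $p=1/2$ and matters little afterward. In this paper, we ask how many zeros the SNN needs when few measurements are missing, and whether the answer changes at $p=1/2$.

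Let $\varepsilon=1-K/N$, let $\zeta$ be the proportion of zeros in $s$, and let $A$ be Gaussian. The phase transition of $l_1$ minimization is known [3], and it lies at $\zeta\sim\sqrt{\pi\varepsilon/2}$ as $\varepsilon\to0$. Restricted isometry guarantees for (1) [4] concern much sparser signals. So do the convergence results for reweighted least squares [5] and the smoothed $l_0$ method [6]. Wang, Xu, and Tang [7] proved that for worst-case amplitudes, (1) needs one third of the entries to vanish even as $\varepsilon\to0$. Zheng *et al.* [8] analyzed message passing for $l_p$ regularization, and predicted by the replica method that the optimally tuned global minimizer has the same transition for all $p<1$. Message passing adapted to the distribution of the signal can pass the $l_1$ transition [9].

The problem is equivalent to regression with $d=N-K$ unknowns and a proportion $\zeta$ of noiseless samples. For arbitrary outliers independent of the design, the known efficient methods need $\zeta$ of order $\varepsilon^{1/2}$ [10], [11]. Recently, Compton and Schramm [12] used an estimator for heteroskedastic noise to obtain exact recovery in planted linear regression when $\zeta N\gg d^{3/4}N^{1/4}$, that is, $\zeta\gg\varepsilon^{3/4}$. This is the closest result to ours, and the exponent $3/4$ is therefore not new.

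We show that plain $l_p$ descent reaches this order up to a constant factor, and we determine how the order depends on $p$ and on the amplitudes. Suppose that the nonzero entries are independent with a sub-Gaussian, $\beta$-Hölder density, which need not be symmetric or unimodal. Under the standing assumptions of Section II, we prove the following.

1) If $\mu(0)$ is of order $\sqrt\varepsilon$, the SNN recovers $s$ exactly and stably when
$$\zeta\ge C\varepsilon^{(1+\min\{1-p,\ \beta,\ 1/2\})/2}\tag{3}$$
with an extra logarithm in the borderline case $1-p=\min\{\beta,1/2\}$.
2) For $p<1/2$ and every $\beta$, the order in (3) is optimal for stable recovery over this class, among all decoders, efficient or not.
3) For Lipschitz, symmetric and unimodal densities and $p>1/2$, the SNN does not converge to $s$ when $\zeta\le c\varepsilon^{1-p/2}$.
4) For the same densities and $p<1/2$, global minimization of (1) has a threshold of the larger order $\varepsilon^{(2-p)/(3-2p)}$.

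The value $1/2$ appears because $|y|^{p-1}$ is square integrable near zero exactly when $p>1/2$. The same fact governs the rates of $L_p$ regression in fixed dimension studied by Lai and Lee [13]. Our recovery proof keeps the error below the current smoothing parameter, an idea familiar from continuation methods such as [6]. Our bound for arbitrary decoders hides small entries among large ones, as Liang and Yuan [14] did for scalar mean estimation.

Section II describes the model and collects some estimates. Section III proves the main results, and Section IV gives their consequences for source separation, regression and discrete-time implementation.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $a\vee a'=\max\{a,a'\}$. The letters $g,g_0,g_1,g_2$ denote standard normal variables, with density $\phi$. Positive constants $c$ and $C$ may change from line to line. They depend only on $p$ and the parameters $\beta,B,M$ below, and also on $f$ when (A2) is assumed. "With high probability" means with probability at least $1-Ce^{-cd}$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $N$.

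## II. Preliminary Results

Throughout, $A\in\mathbb R^{K\times N}$ has independent standard normal entries, and

$$d=N-K\ge\log N,\qquad \varepsilon=d/N\le\varepsilon_0,\qquad 0\le\zeta\le1/2$$

where $\varepsilon_0$ is a small constant, chosen last in each proof. The entries of $s$ are independent of each other and of $A$. Each is zero with probability $\zeta$ and otherwise has density $f$. We put $S=\{i:s_i\neq0\}$ and $Z=N-|S|$, and use one of two assumptions.

**(A1)** For some $\beta\in(0,1]$, $|f(y)-f(y')|\le B|y-y'|^\beta$ for all $y,y'$. Moreover, $\int e^{y^2/4}f(y)\,dy\le2$.

**(A2)** (A1) holds with $\beta=1$, and $f$ is even and nonincreasing on $[0,\infty)$.

The density $\phi$ satisfies (A2). Any sub-Gaussian density meets the integral condition after rescaling, and (2) is invariant under a joint rescaling of $x$, $\mu$ and $t$. We fix $M\ge4$ and put $R=M\vee4^{1+1/p}$.

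*Definition 2.1:* A $C^1$ function $\mu:[0,\infty)\to(0,\infty)$ is an *admissible schedule* if
$$4\sqrt\varepsilon\le\mu(0)\le M,\qquad 0\le-\dot\mu\le M\mu,\qquad \lim_{t\to\infty}\mu(t)=0.$$
It is *short* if, in addition, $\mu(0)\le M\sqrt\varepsilon$.

The schedule $4e^{-0.1t}$ used in [1] is admissible, and $4\sqrt\varepsilon\,e^{-0.1t}$ is short.

*Definition 2.2:* A vector $\tilde s$ is a *$\tau$-perturbation* of $s$ if $\tilde s_i=s_i$ for $i\in S$ and $|\tilde s_i|\le\tau$ for $i\notin S$.

The smoothing function of [1] is $\Theta_\mu(x)=\sum_i\theta^p(x_i,\mu)$, where

$$\theta(y,\mu)=\begin{cases}|y|,&|y|>\mu\\[2pt] \dfrac{y^2}{2\mu}+\dfrac\mu2,&|y|\le\mu.\end{cases}\tag{4}$$

Let $\psi_\mu(y)=\partial_y\theta^p(y,\mu)$. This function is odd in $y$ and locally Lipschitz in $(y,\mu)$ for $\mu>0$. Direct calculation gives

$$p\,y^2(|y|\vee\mu)^{p-2}\le y\psi_\mu(y)\le2y^2(|y|\vee\mu)^{p-2}\tag{5}$$

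$$|\partial_y\psi_\mu(y)|+|\partial_\mu\psi_\mu(y)|\le C(|y|\vee\mu)^{p-2},\qquad |y|\ne\mu\tag{6}$$

$$0\le\theta^p(y,\mu)-|y|^p\le\mu^p\,\mathbf 1_{\{|y|\le\mu\}}.\tag{7}$$

Let $P$ be the orthogonal projector onto $\ker A$. On $\mathcal X$, the network (2) reads $\dot x=-P\nabla\Theta_{\mu(t)}(x)$. By (6), it has a unique global solution. Since $\partial_\mu\theta\ge0$, the value $\Theta_{\mu(t)}(x(t))$ is nonincreasing.

The subspace $\ker A$ is uniformly distributed. We may therefore realize it as the range of a standard Gaussian matrix $V\in\mathbb R^{N\times d}$, independent of $s$, with rows $v_i^T$.

Let $Y$ have density $f$, and define

$$\sigma(\rho)=\begin{cases}\rho^{p-1/2},&p<1/2\\ \sqrt{\log(e+1/\rho)},&p=1/2\\ 1,&p>1/2.\end{cases}\tag{8}$$

Then $\sigma$ is nonincreasing, $\rho^{1-p}\sigma(\rho)$ is nondecreasing, and $\sigma(\rho)\ge\rho^{p-1/2}$ for $\rho\le1$. A Hölder density is bounded, so

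$$\sup_{u\in\mathbb R}\mathbb E\,(|Y+u|\vee\rho)^{2p-2}\le C\sigma(\rho)^2,\qquad0<\rho\le2R.\tag{9}$$

Put $\kappa(\mu,\rho)=\mathbb E\,\psi_\mu'(Y+\rho g)$, with $g$ independent of $Y$. For an independent $v\sim N(0,I_d)$, Gaussian integration by parts gives

$$\mathbb E\,[\psi_\mu(Y+v^Tz)\,v]=\kappa(\mu,\|z\|)\,z.\tag{10}$$

Finally, let
$$\beta'=\min\{\beta,1/2\},\qquad\omega=\min\{1-p,\beta'\}.$$
Set $\ell(\rho)=\log(e+1/\rho)$ if $1-p=\beta'$, and $\ell(\rho)=1$ otherwise.

*Proposition 2.1:* The following statements hold.

1) Under (A1), $\sigma(\mu)+|\kappa(\mu,\rho)|\le C\mu^{p+\omega-1}\ell(\mu)$ for $0<\mu\le1$ and $\rho\ge0$.
2) Under (A2), $c\le\kappa(\mu,\rho)\le C$ for $\mu,\rho\le2R$, and $\kappa$ has a limit $\kappa_0>0$ as $(\mu,\rho)\to(0,0)$. Moreover,
$$c\rho^2\le\mathbb E|Y+\rho g|^p-\mathbb E|Y|^p\le C\rho^2,\qquad\rho\le2R.\tag{11}$$

*Proof:* The density $f_\rho$ of $Y+\rho g$ obeys the same Hölder and supremum bounds as $f$. Since $\int\psi_\mu'=0$,
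$$\kappa(\mu,\rho)=\int\psi_\mu'(y)\,[f_\rho(y)-f_\rho(0)]\,dy.$$
By (6), the integrand is at most $C(|y|\vee\mu)^{p-2}\min\{|y|^\beta,1\}$ in absolute value. Replacing $\beta$ by $\beta'$ and integrating gives the bound on $\kappa$ in 1). The bound on $\sigma$ follows from (8).

If $\beta=1$, the integrand is dominated by the integrable function $C|y|^{p-2}\min\{|y|,1\}$. This gives the upper bound and the limit in 2).

Under (A2), $f_\rho$ is even and nonincreasing on $[0,\infty)$, since convolution preserves symmetric unimodality. Also, $f_\rho(0)\ge c_1:=\mathbb Ef(2Rg)>0$. With $y_1=c_1/(4B)$ and $y_2=2/c_1$, we have $f_\rho(y_1)\ge3c_1/4$ and $f_\rho(y_2)\le1/(2y_2)=c_1/4$. Hence, by (5),
$$\kappa(\mu,\rho)=2\int_0^\infty\psi_\mu\,(-f_\rho')\,dy\ge c_1\min_{[y_1,y_2]}\psi_\mu\ge c.$$
To get (11), integrate $\partial_\rho\mathbb E\,\theta^p(Y+\rho g,\mu)=\rho\kappa(\mu,\rho)$ and let $\mu\to0$. ■

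*Proposition 2.2:* Under (A1), the following statements hold with high probability.

1) $\|V^TV/N-I\|\le C\sqrt\varepsilon\le1/2$, $\|s\|\le2\sqrt N$ and $\|Ps\|\le3\sqrt d$.
2) If $\zeta\ge C\varepsilon$, then $Z\ge\zeta N/2$ and $\sum_{i\notin S}(v_i^Tz)^2\le4Z\|z\|^2$ for every $z$. Moreover, for every $z$, the inequality $|v_i^Tz|\ge\|z\|/2$ holds for at least half of the indices $i\notin S$ and for at least half of all indices.

*Proof:* Markov's inequality gives $\mathbb P(\|s\|^2>4N)\le(2/e)^N$. The bound $\|Ps\|^2\le2\varepsilon\|s\|^2$, the bound on $Z$ and the two matrix bounds are standard [15, Chs. 2, 4 and 5].

The sets $\{v:|v^Tz|\ge\|z\|/2\}$ have Gaussian measure above $0.6$ and form a class of VC dimension at most $Cd$. For $n\ge Cd$ samples, their empirical frequencies are uniformly within $0.1$ of their measures, with probability at least $1-2e^{-cn}$ [15, Ch. 8], [16, Th. 6.2]. ■

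We say that a random variable $X$ has *type* $(a,h)$ if $\mathbb E|X|^k\le k!\,a^2h^{k-2}$ for all integers $k\ge2$. Let $\bar X$ be the average of $N$ independent copies. Bernstein's inequality [16, Th. 2.10] gives

$$\mathbb P\Big(|\bar X-\mathbb EX|>C\big(a\sqrt{u/N}+hu/N\big)\Big)\le2e^{-u},\qquad u>0.\tag{12}$$

We use it through the following standard chaining bound.

*Proposition 2.3:* Let $W$ lie in a ball of radius $3$ in $\mathbb R^{d+1}$. Let $X$ be a continuous random function on $W$ that vanishes at a fixed point $w_0$. Suppose that $X(w)-X(w')$ has type $(a\lambda^p,h\lambda^p)$, where $\lambda=\|w-w'\|$. Then, with probability at least $1-e^{-2d}$,
$$\sup_{w\in W}|\bar X(w)-\mathbb EX(w)|\le C(a\sqrt\varepsilon+h\varepsilon).$$

*Proof:* Take $W_0=\{w_0\}$ and $6\cdot2^{-j}$-nets $W_j\subseteq W$ with $|W_j|\le e^{Cjd}$. Link each point of $W_j$ to a nearest point of $W_{j-1}$. Apply (12) to every link with $u=C'jd$, where $C'$ is large, and take a union bound. The deviations along any chain sum to at most $C\sum_{j\ge1}j2^{-jp}(a\sqrt\varepsilon+h\varepsilon)$. Continuity completes the proof. ■

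## III. Main Results

The contributions of the nonzero entries to the objective and to the radial force are

$$U(z)=\frac1N\sum_{i\in S}\big(|s_i+v_i^Tz|^p-|s_i|^p\big),\qquad G(z,\mu)=\frac1N\sum_{i\in S}\psi_\mu(s_i+v_i^Tz)\,v_i^Tz.$$

By (10), $\mathbb EG(z,\mu)=(1-\zeta)\kappa(\mu,\|z\|)\|z\|^2$. The next proposition controls the fluctuations at all scales at once.

*Proposition 3.1:* Under (A1), with high probability,

$$|U(z)-\mathbb EU(z)|+|G(z,\mu)-\mathbb EG(z,\mu)|\le C\big(\sqrt\varepsilon\,\rho\,\sigma(\rho)+\varepsilon\rho^p\big)\tag{13}$$

for all $0<\rho\le\mu\le R$ and $\|z\|\le2\rho$.

*Proof:* See Appendix A. ■

*Theorem 3.1:* There are constants $C$ and $C_0$ with the following property. Suppose that (A1) holds and
$$\zeta\ge C\varepsilon^{(1+\omega)/2}\ell(\varepsilon).$$
Then, with high probability, for every short schedule, every $\tau\ge0$ and every $\tau$-perturbation $\tilde s$ of $s$, the solution of (2) with $b=A\tilde s$ satisfies
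$$\|x(t)-\tilde s\|\le\sqrt N\mu(t)\qquad\text{whenever }\mu(t)\ge C_0\tau.$$
Moreover:

1) if $b=As$, then $x(t)\to s$;
2) if $\tau>0$, then $\|x(t)-\tilde s\|\le C_0\sqrt N\tau$ at the first time with $\mu(t)\le C_0\tau$.

*Proof:* We work on the events of Propositions 2.2 and 3.1. Write a feasible point as $x=\tilde s+Vz$, and put
$$G_0=\frac1N\sum_{i\notin S}\psi_\mu(\tilde s_i+v_i^Tz)\,v_i^Tz.$$
Since $x-\tilde s\in\ker A$, a solution of (2) satisfies

$$\frac{d}{dt}\frac{\|x-\tilde s\|^2}{2N}=-\frac1N\langle\nabla\Theta_\mu(x),x-\tilde s\rangle=-G(z,\mu)-G_0.\tag{14}$$

Suppose that $C_0\tau\le\mu\le M\sqrt\varepsilon$ and $\mu/2\le\|x-\tilde s\|/\sqrt N\le\mu$. Then $\mu/4\le\|z\|\le2\mu$, so at least $Z/2$ indices $i\notin S$ have $|v_i^Tz|\ge\mu/8$. By (5) and (6),
$$NG_0\ge cZ\mu^p-C\mu^{p-2}\tau\sum_{i\notin S}|v_i^Tz|\ge cZ\mu^p-CZ\tau\mu^{p-1}.$$
Thus $G_0\ge c\zeta\mu^p$ if $C_0>4$ is large enough.

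Next, use (13) with $\rho=\mu$, Proposition 2.1 and $\mu\le M\sqrt\varepsilon$. We obtain
$$|G(z,\mu)|\le C(\mu+\sqrt\varepsilon)\,\mu^{p+\omega}\ell(\mu)+C\varepsilon\mu^p\le C\varepsilon^{(1+\omega)/2}\ell(\varepsilon)\,\mu^p.$$
Since $\omega\le1-p$, the quantity $M\mu^2$ obeys the same bound. If the constant in the hypothesis is large enough, then

$$G(z,\mu)+G_0\ge c\zeta\mu^p>M\mu^2.\tag{15}$$

Let $q(t)=\|x(t)-\tilde s\|^2/N-\mu(t)^2$. Initially,
$$\|x(0)-\tilde s\|=\|P\tilde s\|\le3\sqrt d+\sqrt N\tau\le\sqrt N\big(\tfrac34\mu(0)+\tau\big).$$
Hence $q(0)<0$ if $\mu(0)\ge C_0\tau$. By (14), (15) and $-\dot\mu\le M\mu$, we have $\dot q<0$ at any zero of $q$ with $\mu\ge C_0\tau$. So $q$ cannot reach zero while $\mu\ge C_0\tau$.

This proves the main estimate and 1). It also proves 2) if $\mu(0)\ge C_0\tau$. Otherwise, 2) follows from the initial bound. ■

For $p<1/2$, we have $\omega=\beta'$ and $\ell=1$. The next theorem shows that the stability in 2) is then impossible at a smaller order of $\zeta$, whatever the method.

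*Theorem 3.2:* Let $\beta\in(0,1]$, $L\ge1$, $\tau=\sqrt\varepsilon/(8L)$ and
$$\zeta\le10^{-2}L^{-3/2}\varepsilon^{(1+\beta')/2}.$$
There are a density $f$ satisfying (A1) with $B=1$ and a random $\tau$-perturbation $\tilde s$ of $s$ such that every measurable decoder $\Delta$ satisfies
$$\mathbb P\big(\|\Delta(A,A\tilde s)-\tilde s\|\le L\sqrt N\tau\big)\le e^{-d/4}.$$
For $\beta\ge1/2$, one can take $f=\phi$.

*Proof:* Replace each zero of $s$ by an independent variable with density $k(y)=\tau^{-1}(1-|y|/\tau)_+$. The entries of $\tilde s$ are then independent with density $\tilde f=(1-\zeta)f+\zeta k$.

If $\beta\ge1/2$, take $f=\phi$. Then
$$\int\tilde f^2/\phi\le1+\frac{\zeta^2}{\tau\phi(1)}\le1+\frac\varepsilon2.$$
If $\beta<1/2$, take $f=(\phi-\zeta k)/(1-\zeta)$, so that $\tilde f=\phi$. Here $\zeta\le\phi(1)\tau^{1+\beta}$, so $f\ge0$. The $\beta$-Hölder constants of $\phi$ and $\zeta k$ are at most $0.4$ and $0.25$, and $\int e^{y^2/4}f\le\sqrt2/(1-\zeta)$. Thus (A1) holds with $B=1$.

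Let $E$ be the event in the theorem, whose radius is $\sqrt d/8$. Suppose first that $\tilde s\sim N(0,I_N)$. Given $A$ and $A\tilde s$, the vector $P\tilde s$ is standard Gaussian in a space of dimension $d$. Its density is at most $(2\pi)^{-d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence $E$ has probability at most $(e/64)^{d/2}\le e^{-d}$.

For the actual law of $\tilde s$, the Cauchy–Schwarz inequality gives
$$\mathbb P(E)\le\Big(\int\tilde f^2/\phi\Big)^{N/2}e^{-d/2}\le e^{-d/4}.\qquad■$$

For the rest of this section, we assume (A2) and $b=As$. Define

$$\rho_*=\begin{cases}\varepsilon^{1/(3-2p)},&p<1/2\\ \sqrt{\varepsilon\log(1/\varepsilon)},&p=1/2\\ \sqrt\varepsilon,&p>1/2\end{cases}\qquad\text{and}\qquad\zeta_p=\rho_*^{2-p}.\tag{16}$$

Then $\rho_*\ge\sqrt\varepsilon$ and $c\rho_*\le\sqrt\varepsilon\,\sigma(\rho_*)\le C\rho_*$. By the monotonicity properties of $\sigma$, the right side of (13) is at most $C(\rho_*\rho+\zeta_p\rho^p)$. For any $\eta>0$, we have $\rho_*\rho\le\eta\rho^2+\eta^{p-1}\zeta_p\rho^p$. Proposition 2.1 therefore gives, on the event of Proposition 3.1,

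$$\min\{U(z),G(z,\mu)\}\ge c\rho^2-C\zeta_p\rho^p\tag{17}$$

whenever $0<\rho\le\mu\le R$ and $\rho/2\le\|z\|\le2\rho$.

Choose a constant $L_0\ge4$ such that the right side of (17) is positive at $\rho=L_0\rho_*$. For $\tilde s=s$, we have $G_0\ge0$, and $\|x(0)-s\|\le3\sqrt d$. Thus (14) shows that with high probability, for every admissible schedule,

$$\|x(t)-s\|<\sqrt NL_0\rho_*\qquad\text{as long as }\mu(t)\ge L_0\rho_*.\tag{18}$$

This requires no lower bound on $\zeta$.

For $p>1/2$, the network is almost linear over a long range of $\mu$. To state this, put
$$F(z,\mu)=\frac{\Theta_\mu(s+Vz)}N,\quad\mu_1=\varepsilon^{1/4},\quad\mu_2=\varepsilon^{2/3},\quad\xi=\nabla_zF(0,\mu_1),\quad\xi'=\frac{V^Ts}N.$$

*Proposition 3.2:* Suppose that (A2) holds, $p>1/2$ and $\zeta\le\varepsilon^{1-p/2}$. Fix $L_1,\eta>0$. If $\varepsilon_0$ is small enough, the following statements hold with high probability, with $c$ and $C$ independent of $L_1$ and $\eta$.

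1) $\|\xi\|$ and $\|\xi'\|$ lie in $[c\sqrt\varepsilon,C\sqrt\varepsilon]$, and $\langle\xi,\xi'\rangle\ge0$.
2) $F(0,\mu_2)\le\|s\|_p^p/N+\eta\varepsilon$.
3) For all $\|z\|\le L_1\sqrt\varepsilon$ and $\mu_2\le\mu\le\mu_1$,
$$\|\nabla_zF(z,\mu)-\xi-\kappa_0z\|\le\eta\sqrt\varepsilon+C\zeta(\|z\|\vee\mu)^{p-1}.\tag{19}$$

*Proof:* See Appendix B. ■

*Theorem 3.3:* Suppose that (A2) holds and $b=As$.

1) If $\zeta\ge C\zeta_p$, then with high probability, $\|x(t)-s\|\le\sqrt N\mu(t)$ for every admissible schedule and all $t\ge0$.
2) If $p>1/2$ and $\zeta\le c\zeta_p=c\varepsilon^{1-p/2}$, then with high probability, for every admissible schedule,
$$\|x(t)\|_p^p\le\|s\|_p^p-cd\qquad\text{for all large }t.$$
In particular, $s$ is not an accumulation point of $x(t)$.

*Proof:* 1) By (18) and the initial bound, the estimate holds strictly up to the first time with $\mu\le L_0\rho_*$. Suppose that $\|x-s\|=\sqrt N\mu$ at a later time. As in Theorem 3.1, $G_0\ge c\zeta\mu^p$. By (17) and $\mu^{2-p}\le L_0^{2-p}\zeta_p$,
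$$G+G_0\ge(c\zeta-C\zeta_p)\mu^p>M\mu^2.$$
The argument with $q(t)$ in Theorem 3.1 excludes a first such time.

2) Suppose that $\zeta\le\eta\varepsilon^{1-p/2}$, where $\eta<1$ is a small constant to be fixed. Write $x(t)=s+Vz(t)$ and $H=V^TV/N$. Then
$$\dot z=-H^{-1}\nabla_zF(z,\mu),\qquad z(0)=-H^{-1}\xi',\qquad\|H^{-1}-I\|\le C\sqrt\varepsilon.$$
Let $t_j$ be the first time with $\mu\le\mu_j$, $j=1,2$. By (18) or the initial bound, $\|z(t_1)\|\le2L_0\sqrt\varepsilon$. Define
$$\bar z=-\xi/\kappa_0,\qquad\hat z(t)=\bar z+e^{-\kappa_0(t-t_1)}\big(z(t_1)-\bar z\big).$$
We claim that there are constants $c_2,C_2$, independent of $\eta$, such that

$$\|\hat z(t)\|\le C_2\sqrt\varepsilon,\qquad\|\hat z(t)\|\vee\mu(t)\ge2c_2\sqrt\varepsilon\qquad\forall t\ge t_1.\tag{20}$$

The first bound is immediate. For the second, consider two cases.

If $t_1=0$, then $\hat z(t)$ is within $C\varepsilon$ of a convex combination of $-\xi'$ and $\bar z$. These vectors have norms at least $c\sqrt\varepsilon$ and a nonnegative inner product, so $\|\hat z(t)\|\ge c\sqrt\varepsilon$.

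If $t_1>0$, then $\mu(t_1)=\mu_1$. Hence $\mu(t)\le\sqrt\varepsilon$ forces $t-t_1\ge\log(1/\varepsilon)/(4M)$, and then $\hat z(t)=\bar z+o(\sqrt\varepsilon)$. This proves (20).

Now use (19) with $L_1=C_2+c_2$. As long as $t\in[t_1,t_2]$ and $\|z-\hat z\|\le c_2\sqrt\varepsilon$, we have $\|z\|\vee\mu\ge c_2\sqrt\varepsilon$, and so
$$\|\dot z+\kappa_0(z-\bar z)\|\le C\eta\sqrt\varepsilon.$$
Variation of constants gives $\|z-\hat z\|\le C\eta\sqrt\varepsilon$. For small $\eta$, this is less than $c_2\sqrt\varepsilon$, so by continuity it holds on all of $[t_1,t_2]$.

Since $\mu(t_1)\ge\sqrt\varepsilon$, we have $t_2-t_1\ge\log(1/\varepsilon)/(6M)$. Thus $z_2=z(t_2)$ satisfies $\|z_2-\bar z\|\le C\eta\sqrt\varepsilon$. Integrating (19) along the segment from $0$ to $z_2$ yields
$$F(z_2,\mu_2)-F(0,\mu_2)\le\langle\xi,z_2\rangle+\frac{\kappa_0}2\|z_2\|^2+\eta\sqrt\varepsilon\|z_2\|+C\zeta\|z_2\|^p\le-\frac{\|\xi\|^2}{2\kappa_0}+C\eta\varepsilon.$$
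For small $\eta$, parts 1) and 2) of Proposition 3.2 now give $\Theta_{\mu_2}(x(t_2))\le\|s\|_p^p-cd$. The conclusion follows because $\Theta_{\mu(t)}(x(t))$ is nonincreasing and bounds $\|x(t)\|_p^p$ from above. ■

We finally compare the network with the problem that it is designed to solve.

*Theorem 3.4:* Suppose that (A2) holds and $b=As$.

1) If $\zeta\ge C\zeta_p$, then with high probability $s$ is the unique global minimizer of (1).
2) If $\zeta\le c\zeta_p$, then with high probability $s$ is not a global minimizer of (1).

*Proof:* 1) Let $\rho=\|z\|>0$. If $\rho\le R$, then (17) and Proposition 2.2 give
$$\frac{\|s+Vz\|_p^p-\|s\|_p^p}N=U(z)+\frac1N\sum_{i\notin S}|v_i^Tz|^p\ge(c\zeta-C\zeta_p)\rho^p>0.$$
If $\rho>R$, then $\|Vz\|_p^p\ge\frac N2(\rho/2)^p>2^{1+p}N\ge2\|s\|_p^p$. Subadditivity gives $\|s+Vz\|_p^p>\|s\|_p^p$.

2) Put $\rho=\delta\rho_*$, where $\delta<1$ is a small constant, and suppose that $\zeta\le\rho^{2-p}$. Define
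$$\chi(y)=\operatorname{sign}(y)|y|^{p-1}\mathbf 1_{\{|y|\ge\rho\}},\qquad m^2=\mathbb E\chi(s_1)^2,\qquad r=\frac{\sqrt\varepsilon}{8m}.$$
Since $f$ is bounded, and bounded below near zero, $c\sigma(\rho)\le m\le C\sigma(\rho)$. For small $\varepsilon_0$, it follows that
$$r|\chi|\le r\rho^{p-1}\le C\sqrt{\varepsilon/\rho}\le1/2.$$

We first construct a feasible competitor. Apply $\chi$ entrywise and write $\chi(s)=\|\chi(s)\|\,n$ with $\|n\|=1$. Let $g_0$ be independent of $(s,V)$. With high probability,
$$\|\chi(s)\|\le2m\sqrt N,\qquad|g_0|\le\sqrt d/4,\qquad\|V^Tn\|\ge\sqrt d/2.$$
The first bound is Chernoff's inequality, since $Nm^2/\rho^{2p-2}\ge cN\rho\ge d$.

On this event, choose a unit vector $w$, as a measurable function of $(s,V^Tn,g_0)$, such that
$$\langle w,V^Tn\rangle=g_0+r\|\chi(s)\|.$$
Off the event, let $w$ be a fixed unit vector. Given $s$, the matrix $(I-nn^T)V$ is independent of $(V^Tn,g_0)$. Hence
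$$\gamma=(I-nn^T)Vw+g_0n$$
is standard Gaussian in $\mathbb R^N$ and independent of $s$. On the event above, $Vw=\gamma+r\chi(s)$. For the feasible point $x=s-\rho Vw$, the quantity $(\|x\|_p^p-\|s\|_p^p)/N$ then equals the average of the independent variables
$$X_i=|s_i-\rho r\chi(s_i)-\rho\gamma_i|^p-|s_i|^p.$$

To estimate their mean, let $\Phi(y)=\mathbb E|y+\rho g|^p$. This even function satisfies $\Phi'(y)\ge cy^{p-1}$ for $y\ge\rho/2$. Indeed, after scaling to $\rho=1$,
$$\Phi'(y)=p\int_0^\infty u^{p-1}[\phi(u-y)-\phi(u+y)]\,du$$
is continuous and positive for $y>0$, and is asymptotic to $py^{p-1}$. Using $r|\chi|\le1/2$ and (11), we obtain
$$\mathbb EX_1\le\mathbb E[\Phi(s_1)-|s_1|^p]-c\rho rm^2\le C\rho^2+\zeta\rho^p-c\rho\sqrt\varepsilon\,\sigma(\rho).$$
Here $\zeta\rho^p\le\rho^2$ and $\sqrt\varepsilon\,\sigma(\rho)\ge c\rho/\delta$, with constants independent of $\delta$. So we can fix $\delta$ such that $\mathbb EX_1\le-c\rho\sqrt\varepsilon\,\sigma(\rho)$.

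Finally, $|X_1|\le C\rho(1+|\gamma_1|)(|s_1|\vee\rho)^{p-1}$. By (9) and $\zeta\le\rho$, the variable $X_1$ has type $(C\rho\sigma(\rho),C\rho^p)$. Since $\varepsilon\rho^p\le\rho\sqrt\varepsilon\,\sigma(\rho)$, inequality (12), with $u$ a small multiple of $d$, shows that the average is negative with high probability. ■

*Corollary 3.1:* Suppose that (A2) holds, $b=As$, $p<1/2$ and
$$C\varepsilon^{3/4}\le\zeta\le c\,\varepsilon^{(2-p)/(3-2p)}.$$
With high probability, the SNN converges to $s$ for every short schedule, although $s$ is not a global minimizer of (1).

This follows from Theorems 3.1 and 3.4. The interval is nonempty for small $\varepsilon$, because $(2-p)/(3-2p)<3/4$.

*Remark 3.1:* For $p<1/2$, the competitor in Theorem 3.4 lies at a distance of order $\sqrt N\rho_*$ from $s$. The least-norm solution is much closer, within $3\sqrt{N\varepsilon}$. A short schedule keeps the network on this smaller scale, so it never reaches the competitor.

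## IV. Applications

### A. Underdetermined Blind Source Separation

The sources in [1] have Gaussian amplitudes. Table I lists the exponent $a$ in the recovery condition $\zeta\ge C\varepsilon^a$ for the values of $p<1$ tested there. A larger exponent means that fewer zeros are needed. For $l_1$ minimization, $a=0.5$.

TABLE I
RECOVERY EXPONENTS FOR GAUSSIAN AMPLITUDES (UP TO LOGARITHMS AT $p=0.5$)

| $p$ | 0.1 | 0.3 | 0.5 | 0.7 |
|---|---|---|---|---|
| SNN with a short schedule | 0.75 | 0.75 | 0.75 | 0.65 |
| Global minimization of (1) | 0.679 | 0.708 | 0.75 | 0.65 |

By Theorems 3.1 and 3.3, for any $p\le1/2<p'<1$ and small $\varepsilon$, there is a range of $\zeta$ in which the SNN with a short schedule succeeds with exponent $p$ and fails with exponent $p'$. This agrees qualitatively with [1] and [2]. Our theorems concern large systems with few zeros, and do not predict the percentages reported in [1] for $N=8$.

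### B. Regression With Oblivious Outliers

Suppose that we observe $V$ and $y=V\vartheta+s$, with $\vartheta\in\mathbb R^d$ unknown. The possible residuals form the affine space $s+\operatorname{range}V$, and (2) descends the smoothed $l_p$ loss from the least squares residual. Under (A1) and the standing assumptions, Theorem 3.1 with any fixed $p<1/2$ recovers $\vartheta$ from
$$N\ge C\,d\,\zeta^{-2/(1+\beta')}$$
samples. The exponent is $4/3$ for $\beta\ge1/2$, and it is below the exponent $2$ of [10] for every $\beta>0$. The network does not need to know $\beta$ or $\zeta$. There is no conflict with the statistical query lower bound of [11], whose outliers have a discrete distribution.

### C. Discrete-Time Implementation

Under the hypotheses of Theorem 3.1, we may assume $\zeta\ge\zeta_0:=\varepsilon^{3/4}$. For $b=As$ and a small constant $\eta$, start from $x^0=x(0)$ and $\nu_0=4\sqrt\varepsilon$, and iterate
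$$x^{k+1}=x^k-\eta\zeta_0\nu_k^{2-p}P\nabla\Theta_{\nu_k}(x^k),\qquad\nu_{k+1}=(1-\eta^2\zeta_0^2)\nu_k.$$
On the event of that theorem, $\rho_k=\|x^k-s\|/\sqrt N$ satisfies $\rho_k\le\nu_k$ for all $k$, by induction.

Indeed, (5) bounds the length of a step by $2\eta\zeta_0\sqrt N\nu_k$, which settles the case $\rho_k\le\nu_k/2$. Otherwise, (15) gives
$$\rho_{k+1}^2\le\nu_k^2\big(1-2c\eta\zeta_0^2+4\eta^2\zeta_0^2\big)\le\nu_{k+1}^2.$$
Thus the error bound is halved every $O(\varepsilon^{-3/2})$ steps.

## V. Conclusion

We studied when the SNN recovers a random signal from a nearly square Gaussian system. For Gaussian amplitudes and $p>1/2$, its threshold has the exact order $\varepsilon^{1-p/2}$. For $p<1/2$, a short schedule attains the optimal order for stable recovery over each Hölder class, which is $\varepsilon^{3/4}$ for smooth densities. Under (A2), this is better than solving (1) globally.

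Three points remain open. Theorem 3.2 concerns stable recovery, and we have not proved that the SNN with $p\le1/2$ fails on exactly sparse signals below the order $\varepsilon^{3/4}$. At $p=1/2$, our sufficient condition exceeds that order by a logarithmic factor. Finally, for $p\le1/2$ and $\mu(0)$ of order one, we have shown that the order $\zeta_p$ is sufficient for the network, but not that it is necessary.

## Appendix A
## Proof of Proposition 3.1

Put $m_0=e^{-d}/N$ and $\rho_0=m_0(8N)^{-2/(1-p)}$.

*Case $\rho\le\rho_0$.* With high probability, $\min_{i\in S}|s_i|\ge m_0$ and $\|V\|\le2\sqrt N$. Then $|v_i^Tz|\le4\sqrt N\rho\le m_0/2$. Each summand of $U$ and $G$ is therefore at most
$$Cm_0^{p-1}\sqrt N\rho\le C\rho^p/N\le C\varepsilon\rho^p$$
in absolute value. Since $\sup_u\mathbb E|Y+u|^{p-1}\le C$, both expectations are at most $C\rho\le C\varepsilon\rho^p$ in absolute value. This proves (13) in this case.

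*Case $\rho>\rho_0$.* By rounding up, it suffices to consider powers of two $\rho\le\nu$ in $[\rho_0,2R]$, with $\|z\|\le2\rho$ and $\mu\in[\nu/2,\nu]$. Since $d\ge\log N$, there are at most $Cd^2$ such pairs. Fix one, put $w=(z/\rho,\mu/\nu)$, and let
$$X(w)=\mathbf 1_{\{s_1\ne0\}}\,\psi_\mu(s_1+v_1^Tz)\,v_1^Tz.$$
Consider a segment $w_t$, $0\le t\le1$, of length $\lambda$. By (5) and (6), for almost every $t$,

$$\Big|\frac{d}{dt}X(w_t)\Big|\le C\lambda\rho\,\mathbf 1_{\{s_1\ne0\}}\,(|s_1+v_1^Tz_t|\vee\rho)^{p-1}(1+|g_1|)(1+|g_2|)\tag{21}$$

where $g_1$ and $g_2$ are the components of $v_1$ in the directions of $z_t$ and $\dot z_t$.

By (9), for $k\ge2$,
$$\mathbb E\big[\mathbf 1_{\{s_1\ne0\}}(|s_1+v_1^Tz_t|\vee\rho)^{k(p-1)}\,\big|\,v_1\big]\le C\sigma(\rho)^2\rho^{(k-2)(p-1)}.$$
Also, $\mathbb E[(1+|g_1|)^k(1+|g_2|)^k]\le C^kk!$. Jensen's inequality in $t$ shows that the increment of $X$ has type $(C\lambda\rho\sigma(\rho),C\lambda\rho^p)$. Since $\lambda\le C\lambda^p$, Proposition 2.3 gives the bound for $G$.

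For $U$, use the inequality
$$\big||y+u|^p-|y|^p\big|\le C|u|(|y|\vee|u|)^{p-1}$$
whose right side is nondecreasing in $|u|$. For $|u|\le\lambda\rho(1+|g_2|)$ and $\lambda\le6$, it is at most
$$C\lambda^p\rho(1+|g_2|)(|y|\vee\rho)^{p-1}.$$
The same moment calculation gives increments of type $(C\lambda^p\rho\sigma(\rho),C\lambda^p\rho^p)$, and Proposition 2.3 applies again. The total failure probability over all pairs is at most $Cd^2e^{-2d}$. ■

## Appendix B
## Proof of Proposition 3.2

1) Given $s$, the coordinates of $(\xi,\xi')$ are $d$ independent centered Gaussian pairs with covariance $\Gamma/N$. Here $\Gamma$ is the empirical second moment matrix of the pairs $(\psi_{\mu_1}(s_i),s_i)$.

With high probability, all entries of $\Gamma$ lie in $[c,C]$. The lower bounds hold because $y\psi_{\mu_1}(y)\ge0$ and a fixed proportion of the $|s_i|$ lie in a fixed compact subinterval of $(0,\infty)$. The upper bounds follow from $\|s\|^2\le4N$ and Chernoff's inequality, since $\psi_{\mu_1}(s_i)^2\le C\varepsilon^{-1/4}$ and its mean is bounded by (9). Bernstein's inequality for the $d$ pairs gives the assertions.

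2) With high probability, at most $CN(\zeta+\mu_2)$ entries satisfy $|s_i|\le\mu_2$. By (7) and $p>1/2$,
$$F(0,\mu_2)-\|s\|_p^p/N\le C\mu_2^p(\zeta+\mu_2)\le C\big(\varepsilon^{1+p/6}+\varepsilon^{2(1+p)/3}\big)=o(\varepsilon).$$

3) We have $\mathbb E\xi=0$ and, by (10),
$$\mathbb E\nabla_zF(z,\mu)=(1-\zeta)\kappa(\mu,\|z\|)z+\zeta\,\mathbb E[\psi_\mu(v_1^Tz)v_1].$$
The first term is $\kappa_0z+o(\sqrt\varepsilon)$ by Proposition 2.1. The second is parallel to $z$, and by (5) its norm is at most $C\zeta(\|z\|\vee\mu)^{p-1}$. It remains to show that $\nabla_zF-\xi$ is uniformly within $o(\sqrt\varepsilon)$ of its mean.

Fix $z$, $\mu$ and a unit vector $w$. Put
$$u=v_1^Tz,\qquad r=\mu_1+|u|,\qquad D=\psi_\mu(s_1+u)-\psi_{\mu_1}(s_1).$$
Then $|D|\le C\mu_2^{p-1}\le C\varepsilon^{-1/3}$. We split $\mathbb E[D^2\mid v_1]$ into three parts.

- The event $0<|s_1|\le2r$ contributes at most $Cr^{2p-1}$, because $|y|^{2p-2}$ is locally integrable.
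- On $|s_1|>2r$, neither term of $D$ is smoothed, so $|D|\le C|u||s_1|^{p-2}$. This also contributes at most $Cr^{2p-1}$.
- The event $s_1=0$ contributes at most $C\zeta\mu_2^{2p-2}\le C\varepsilon^{(5p-2)/6}\le C\varepsilon^{(2p-1)/4}$.

For small $\varepsilon_0$, we have $r\le\mu_1(1+|g_1|)$, where $g_1$ is the component of $v_1$ in the direction of $z$. Therefore $D\,v_1^Tw$ has type $(C\varepsilon^{(2p-1)/8},C\varepsilon^{-1/3})$.

Take an $\varepsilon^2$-net for $(z,\mu)$ and a $1/2$-net for $w$. Together they have at most $e^{Cd\log(1/\varepsilon)}$ points. By (12) and a union bound, with high probability the deviation on the net is at most
$$C\varepsilon^{1/2+(2p-1)/8}\sqrt{\log(1/\varepsilon)}+C\varepsilon^{2/3}\log(1/\varepsilon)=o(\sqrt\varepsilon).$$
By (6), when $\|V\|\le2\sqrt N$, both $\nabla_zF$ and its mean are Lipschitz in $(z,\mu)$ with constant $C\mu_2^{p-2}\le C/\varepsilon$. Passing from the net to all $(z,\mu)$ adds at most $C\varepsilon$. This proves (19). ■
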